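# The most probable union of arcs for a random unitary spectrum: a sharp Toeplitz inequality and symmetry breaking

Claude

*Autonomous unpublished manuscript*

**Abstract**: We ask which union of at most $d$ arcs of the unit circle, of prescribed total length, is the most likely to contain all the eigenvalues of an $n\times n$ Haar unitary matrix. Equivalently, we maximize the Toeplitz determinant of its indicator function. We prove that $d$ equal and equally spaced arcs are optimal if and only if $n\le d$ or $d$ divides $n$. When $d$ divides $n$, they are the only maximizer up to rotation, which gives a finite $n$ version of Haliste's inequality for the logarithmic capacity. When $n>d$ is not a multiple of $d$, they form a saddle point for every total length in $(0,2\pi)$. In that case we do not identify the maximizers, but we determine the maximum up to a factor that stays bounded as $n\to\infty$ at fixed $d$ and fixed length.

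## 1. Introduction: General setting and a matrix reformulation of the problem

### 1.1 General setting

Let $\mathbb T$, $\mathbb D$ and $\mathbb H$ be the unit circle, the unit disk and the upper half-plane, and let $d\ell=\frac{d\theta}{2\pi}$. The probability that the spectrum of an $n\times n$ Haar unitary matrix lies in $\mathcal T\subset\mathbb T$ is

$$Z_n(\mathcal T)=\frac1{n!}\int_{\mathcal T^n}\prod_{j<k}|z_j-z_k|^2\,d\ell(z_1)\cdots d\ell(z_n).\tag{1.1}$$

**Throughout, $d\ge1$ and $0<\epsilon<1$.** We denote by $\mathcal C_d(\epsilon)$ the family of unions of at most $d$ disjoint closed arcs, none reduced to a point, of total length $2\pi\epsilon$. It contains

$$\mathcal T_1(\epsilon)=\{e^{i\theta}:|\theta|\le\pi\epsilon\}\qquad\text{and}\qquad \mathcal T_d(\epsilon)=\{z:z^d\in\mathcal T_1(\epsilon)\}.$$

We write $Z_p(\epsilon)=Z_p(\mathcal T_1(\epsilon))$, with $Z_0=1$.

Much is known about the asymptotics of (1.1) and its sine kernel analogue for a given set [2, 3, 6, 15]. The symmetric sets $\mathcal T_d(\epsilon)$ were singled out by Marchal [10], who observed that their expansion depends on $n$ modulo $d$. His conjecture on the constant term was settled in [5, 11].

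Here we let the set vary and ask: **is $\mathcal T_d(\epsilon)$ the most probable element of $\mathcal C_d(\epsilon)$?** We have not found this question in the literature. The closest result is Haliste's theorem on capacities [8], which answers yes for the $n^2$ term of $\ln Z_n$. The exact answer depends on the remainder of $n$ modulo $d$. We prove the following:

- If $d$ divides $n$, then $\mathcal T_d(\epsilon)$ is the unique maximizer of $Z_n$ on $\mathcal C_d(\epsilon)$, up to rotation (Theorem 2.2).
- If $n>d$ and $d$ does not divide $n$, then $\mathcal T_d(\epsilon)$ is a saddle point, so it is not even a local maximizer (Theorem 3.1).
- In the second case, the maximum exceeds $Z_n(\mathcal T_d(\epsilon))$ by a factor that remains bounded as $n\to\infty$, for fixed $d$ and $\epsilon$ (Theorem 3.2).

The remaining case $n<d$ follows at once from Hadamard's inequality.

Our strategy is to write the Toeplitz matrix as $\frac1\pi\operatorname{Im}\ln A$, where the number of arcs bounds the rank of $\operatorname{Im}A$. From $A$ we build a bounded holomorphic function with a single zero, of order $n$. When $d$ divides $n$, its $d$-th root is holomorphic and is a competitor in an extremal problem attached to one arc. This gives a differential inequality, which we integrate. For the other values of $n$, we compute the second variation at $\mathcal T_d(\epsilon)$.

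### 1.2 Reformulation with a matrix logarithm

For a square matrix we set $\operatorname{Re}A=\frac12(A+A^*)$ and $\operatorname{Im}A=\frac1{2i}(A-A^*)$. Logarithms are principal. For a real measure $\mu$ on $\mathbb T$, let

$$T_n(\mu)=\int e(z)e(z)^*\,d\mu(z),\qquad e(z)=(1,\bar z,\dots,\bar z^{\,n-1})^t,$$

and write $T_n(\mathcal T)$ when $\mu=\mathbf 1_{\mathcal T}\,\ell$. Heine's identity reads $Z_n(\mathcal T)=\det T_n(\mathcal T)$. If $S$ is the $n\times n$ lower shift matrix, a Taylor expansion gives

$$h(z)=\int\frac{t+z}{t-z}\,d\mu(t)\quad\Longrightarrow\quad \operatorname{Re}h(S)=T_n(\mu).\tag{1.2}$$

**Definition 1.1.** We denote by $\mathcal A_{n,d}$ the set of $n\times n$ matrices $A$ whose spectrum is a single point $\lambda\in\mathbb H$, and such that $\operatorname{Im}A$ is positive semidefinite of rank at most $d$.

**Lemma 1.1 (Reformulation of the problem).** *Let $\mathcal T\in\mathcal C_d(\epsilon)$ consist of $d'\le d$ arcs, running counterclockwise from $a_j$ to $b_j$. Put $\lambda=e^{i\pi\epsilon}$ and*

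$$F(z)=\lambda\prod_{j=1}^{d'}\frac{1-\bar b_jz}{1-\bar a_jz}.$$

1. *On $\mathbb T$, away from its poles, $F$ is real, and it is negative exactly on the interior of $\mathcal T$.*
2. *There are $\sigma_j>0$ with $\sum_j\sigma_j=1$ such that*
$$F(z)=\cos\pi\epsilon+i\sin\pi\epsilon\sum_{j}\sigma_j\frac{a_j+z}{a_j-z}.\tag{1.3}$$
3. *The matrix $A=F(S)$ belongs to $\mathcal A_{n,d}$, its eigenvalue is $\lambda$, and*
$$\operatorname{Im}A=\sin\pi\epsilon\sum_j\sigma_j\,e(a_j)e(a_j)^*,\qquad \frac1\pi\operatorname{Im}\ln A=T_n(\mathcal T).\tag{1.4}$$

**proof:** Integrating term by term gives, for $z\in\mathbb D$,

$$F(z)=\exp\left(i\pi\int_{\mathcal T}\frac{t+z}{t-z}\,d\ell(t)\right).$$

Hence $\frac1\pi\arg F$ is the Poisson integral of $\mathbf 1_{\mathcal T}$. This proves the first point and shows that $F$ maps $\mathbb D$ into $\mathbb H$. The Herglotz measure of $-iF$ is then carried by the poles of $F$, and $F(0)=\lambda$ gives (1.3). Finally, $F(S)$ is triangular with diagonal $\lambda$, and (1.4) follows from (1.2). $\square$

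**Remark 1.1.** The function $F$ is the exponential transform from Markov's $L$-problem of moments [1]. The matrix $\frac1\pi\operatorname{Im}\ln A$ is the $\Xi$ operator of [7].

## 2. Study of the case where $d$ divides $n$

### 2.1 Known results

The matrix $T_n(\mathcal T_d(\epsilon))$ splits into blocks according to the residues of the indices modulo $d$. This yields Fahs's factorization ([5], see [11, Proposition 2.2]):

$$Z_n(\mathcal T_d(\epsilon))=Z_p(\epsilon)^{d-m}Z_{p+1}(\epsilon)^m\qquad\text{for } n=pd+m,\quad 0\le m<d.\tag{2.1}$$

Widom [15] proved that, for fixed $\epsilon$ and $p\to\infty$,

$$\ln Z_p(\epsilon)=p^2\ln\sin\frac{\pi\epsilon}2-\frac14\ln\left(p\cos\frac{\pi\epsilon}2\right)+3\zeta'(-1)+\frac{\ln2}{12}+o(1).\tag{2.2}$$

All further orders are given in [10].

Using Dubinin's dissymmetrization, Haliste [8] proved that (see also [4, Lemma 4])

$$\operatorname{cap}\mathcal T\le\left(\sin\frac{\pi\epsilon}2\right)^{1/d}\qquad\text{for all }\mathcal T\in\mathcal C_d(\epsilon).\tag{2.3}$$

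We shall not use (2.3). Since $Z_n(\mathcal T)^{1/n^2}\to\operatorname{cap}\mathcal T$ for finite unions of arcs [14], it is the limit $p\to\infty$ of Theorem 2.2 below.

### 2.2 An extremal property of the one arc determinant

The next lemma is a form of the Chebyshev–Markov principle, which bounds the atoms of a measure in terms of its first moments.

**Lemma 2.1.** *Let $p\ge1$, $c>0$ and $\mathcal G=\{e^{i\theta}:2\pi\epsilon<\theta<2\pi\}$. Let $\phi:\mathbb D\to\mathbb D$ be holomorphic, and assume that:*

- *$\phi(w)=O(w^p)$ at the origin;*
- *$\phi$ extends continuously to $\mathcal G$, where $\phi\neq1$ and $|\phi|^2\le\operatorname{Re}\phi$;*
- *$1-\phi(r)\sim c\,(1-r)$ as $r\to1^-$.*

*Then $c\ge\frac{\partial}{\partial\epsilon}\ln Z_p(\epsilon)$.*

**proof:** The function $h=\frac{1+\phi}{1-\phi}$ has positive real part and equals $1+O(w^p)$. By (1.2), its Herglotz measure $\mu\ge 0$ satisfies $T_p(\mu)=I$. On $\mathcal G$, the density of $\mu$ with respect to $\ell$ is

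$$\operatorname{Re}h=\frac{1-|\phi|^2}{|1-\phi|^2}\ge1.$$

Moreover $\mu(\{1\})=\lim_{r\to1}\frac{1-r}2h(r)=\frac1c$. Therefore $I\ge T_p(\mathcal G)+\frac1c\,e(1)e(1)^*$. With $J=\mathbb T\setminus\mathcal G$, this reads

$$T_p(J)\ge\frac1c\,e(1)e(1)^*.$$

Testing on the vector $T_p(J)^{-1}e(1)$ gives $c\ge e(1)^*T_p(J)^{-1}e(1)$. Now $J$ is an arc of length $2\pi\epsilon$. If we increase $\epsilon$ by moving its endpoint $1$, the derivative of $T_p(J)$ is $e(1)e(1)^*$. Hence $e(1)^*T_p(J)^{-1}e(1)=\partial_\epsilon\ln Z_p(\epsilon)$. $\square$

### 2.3 Construction of a bounded holomorphic function

Let $A\in\mathcal A_{n,d}$ have eigenvalue $\lambda$. We set $X=\operatorname{Im}\ln A$ and $Y=\operatorname{Im}A$, and define

$$G(z)=zX-(\ln z)\,Y-\operatorname{Im}(A^*\ln A),\qquad z\in\mathbb C\setminus(-\infty,0].\tag{2.4}$$

**Lemma 2.2.** *The matrices $X$ and $G(x)$, for $x>0$, are positive definite. The only zero of $\det G$ in $\mathbb H$ is $\lambda$, and its order is $n$.*

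**proof:** For real $t$, put

$$N(t)=\operatorname{Im}\,(t-A)^{-1}=(t-A^*)^{-1}Y(t-A)^{-1}\ge0.\tag{2.5}$$

For $u\ne0$, the rational function $u^*N(t)u$ is not identically zero. Otherwise $Y(t-A)^{-1}u\equiv0$, so $Y$ would vanish on the span of the vectors $A^ku$. This span contains an eigenvector $v$ of $A$, and $v^*Yv=\operatorname{Im}\lambda\,\|v\|^2>0$ gives a contradiction.

For $a,z\notin(-\infty,0]$ we have

$$\ln a=\int_{-\infty}^0\left(\frac1{t-a}-\frac1{t-1}\right)dt,\qquad \int_{-\infty}^0\frac{(z-a)\,dt}{(z-t)(t-a)}=\ln a-\ln z.$$

The first formula gives $X=\int_{-\infty}^0N(t)\,dt>0$. Now define

$$M(z)=\int_{-\infty}^0\frac{N(t)}{z-t}\,dt.$$

With $L=\ln A$, the second formula gives

$$\begin{aligned}2i\,(z-A^*)M(z)(z-A)&=(z-A^*)(L-\ln z)-(L^*-\ln z)(z-A)\\&=z(L-L^*)-(\ln z)(A-A^*)-(A^*L-L^*A).\end{aligned}$$

In other words,

$$G(z)=(z-A^*)\,M(z)\,(z-A).$$

For $x>0$ we have $M(x)>0$, hence $G(x)>0$. For $z\in\mathbb H$, the matrix $\operatorname{Im}M(z)$ is negative definite, so $M(z)$ is invertible. The last claim follows from $\det G(z)=(z-\lambda)^n(z-\bar\lambda)^n\det M(z)$. $\square$

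We now compare $G$ with its value on the neighbouring sheet of the logarithm.

**Lemma 2.3.** *The function*

$$\Phi(z)=\frac{\det G(z)}{\det\left(G(z)+2i\pi Y\right)}$$

*is holomorphic in a neighbourhood of $\Omega=\mathbb H\cup(0,\infty)$ and has the following properties:*

1. *Its only zero in $\Omega$ is $\lambda$, of order $n$, and $|\Phi|\le1$ in $\mathbb H$.*
2. *For $x>0$, we have $\Phi(x)=\prod_{j=1}^d(1+i\tau_j(x))^{-1}$. The $\tau_j$ are continuous and nonnegative, never vanish all at once, and tend to $0$ as $x\to\infty$.*
3. *As $z\to\infty$ in $\Omega$, we have $\Phi(z)=1-\frac{2i\pi\kappa}z+o\left(\frac1z\right)$, where $\kappa=\operatorname{tr}(X^{-1}Y)>0$.*

**proof:** For $z\in\mathbb H$ and $c\ge\pi$, definition (2.4) gives

$$\operatorname{Im}\left(G(z)+icY\right)=(\operatorname{Im}z)\,X+(c-\arg z)\,Y>0.\tag{2.6}$$

For $x>0$, the matrix $G(x)+2i\pi Y$ has positive definite real part. The denominator of $\Phi$ therefore has no zero in $\Omega$, and the zeros of $\Phi$ are given by Lemma 2.2.

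By the rank assumption, $\pi Y=C^*C$ for some nonzero $d\times n$ matrix $C$. For $z\in\mathbb H$, let $R=G(z)+i\pi Y$ and $\Gamma=CR^{-1}C^*$. Then

$$\Phi(z)=\frac{\det(R-iC^*C)}{\det(R+iC^*C)}=\frac{\det(I_d-i\Gamma)}{\det(I_d+i\Gamma)}.$$

By (2.6) we have $\operatorname{Im}R>0$, so $\operatorname{Im}\Gamma\le0$. Every eigenvalue $\gamma$ of $\Gamma$ thus satisfies $\operatorname{Im}\gamma\le0$, that is $|1-i\gamma|\le|1+i\gamma|$. This proves the first point.

Where $G$ is invertible, we also have

$$\Phi(z)^{-1}=\det\left(I_d+2i\,CG(z)^{-1}C^*\right).$$

We take for $\tau_j(x)$ the ordered eigenvalues of the nonzero positive semidefinite matrix $2CG(x)^{-1}C^*$. The remaining statements follow from $G(z)^{-1}=\frac1zX^{-1}+o(\frac1z)$. $\square$

### 2.4 Trace and determinant inequalities

**Proposition 2.1 (Trace inequality).** *Let $n=pd$ with $p\ge1$ an integer. Let $A\in\mathcal A_{n,d}$ have eigenvalue $\lambda$, with $\arg\lambda=\pi\epsilon$. Then*

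$$\operatorname{tr}\left[(\operatorname{Im}\ln A)^{-1}\operatorname{Im}A\right]\ \ge\ \frac{d\,\operatorname{Im}\lambda}{\pi}\,\frac{\partial}{\partial\epsilon}\ln Z_p(\epsilon).$$

**proof:** The set $\Omega$ is convex, and the only zero of $\Phi$ has order $pd$. Hence $\Phi=\phi^d$, where $\phi$ is continuous on $\Omega$, holomorphic in $\mathbb H$, and vanishes to order $p$ at $\lambda$. This is where divisibility is used. By the maximum principle, $|\phi|<1$ in $\mathbb H$.

For $x>0$, write $\tau_j=\tan\vartheta_j$ with $0\le\vartheta_j<\frac\pi2$, so that $(1+i\tau_j)^{-1}=e^{-i\vartheta_j}\cos\vartheta_j$. After multiplying $\phi$ by a $d$-th root of unity, we have on the whole half-line

$$\phi=\varrho\,e^{-i\vartheta},\qquad \vartheta=\frac1d\sum_j\vartheta_j,\qquad \varrho=\prod_j(\cos\vartheta_j)^{1/d}<1.$$

The concavity of $\ln\cos$ gives $\varrho\le\cos\vartheta$. Therefore $|\phi|^2\le\operatorname{Re}\phi$ and $\phi\ne1$ on $(0,\infty)$.

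Since $\phi(x)\to1$ as $x\to+\infty$, the function $\phi$ is the principal root of $\Phi$ on the connected set $\{z\in\Omega:|z|>r_0\}$, for large $r_0$. Thus $1-\phi(z)\sim\frac{2i\pi\kappa}{d\,z}$.

We pass to the disk by $w=\frac{z-\lambda}{z-\bar\lambda}$. This map sends $\lambda$ to $0$, the point $\infty$ to $1$, and $(0,\infty)$ onto $\mathcal G$. Moreover $1-w\sim\frac{2i\operatorname{Im}\lambda}z$. Lemma 2.1 therefore applies with $c=\frac{\pi\kappa}{d\,\operatorname{Im}\lambda}$, which is the claim. $\square$

**Theorem 2.1 (Determinant inequality).** *Under the assumptions of Proposition 2.1, let $\epsilon_s=\frac1\pi\arg(\lambda-s)$ for $s\in\mathbb R$. The function*

$$\Delta(s)=\ln\det\left(\frac1\pi\operatorname{Im}\ln(A-s)\right)-d\,\ln Z_p(\epsilon_s)$$

*is nondecreasing and tends to $0$ as $s\to+\infty$. In particular,*

$$\det\left(\frac1\pi\operatorname{Im}\ln A\right)\le Z_p(\epsilon)^d.\tag{2.7}$$

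**proof:** Fix $s$ and let $\tilde A=(A^*-s)^{-1}$. With the notation (2.5),

$$\operatorname{Im}\ln\tilde A=\operatorname{Im}\ln(A-s),\qquad \operatorname{Im}\tilde A=N(s)=\partial_s\operatorname{Im}\ln(A-s).$$

Thus $\tilde A\in\mathcal A_{n,d}$. Its eigenvalue $(\bar\lambda-s)^{-1}$ has argument $\pi\epsilon_s$ and imaginary part $\pi\,\partial_s\epsilon_s$. Proposition 2.1 applied to $\tilde A$ says exactly that $\Delta'(s)\ge0$.

For large $s$ we have

$$\frac1\pi\operatorname{Im}\ln(A-s)=I+\frac1\pi\operatorname{Im}\ln\left(I-\frac As\right).\tag{2.8}$$

Since $\epsilon_s\to1$ and $Z_p(\mathbb T)=1$, we obtain $\Delta(s)\to0$. $\square$

### 2.5 Final result

**Theorem 2.2 (The symmetric arcs are the most probable).** *Let $p,d\ge1$ be integers and $0<\epsilon<1$. Every $\mathcal T\in\mathcal C_d(\epsilon)$ satisfies*

$$Z_{pd}(\mathcal T)\le Z_p(\epsilon)^d=Z_{pd}(\mathcal T_d(\epsilon)).$$

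*Equality holds if and only if $\mathcal T$ is a rotation of $\mathcal T_d(\epsilon)$.*

**proof:** The inequality follows from Lemma 1.1 and (2.7). Rotations of $\mathcal T_d(\epsilon)$ give equality by (2.1).

Conversely, assume equality. Let $n=pd$, and let $A$ be the matrix of Lemma 1.1. By Theorem 2.1, $\Delta$ vanishes on $[0,\infty)$. We expand it in $\delta=1-\epsilon_s$ as $s\to\infty$.

The matrix $P=I-\frac1\pi\operatorname{Im}\ln(A-s)$ has trace exactly $n\delta$. By (2.8) and (1.4),

$$P=\delta\sum_j\sigma_j\,e(a_j)e(a_j)^*+O(\delta^2).$$

Consequently,

$$\ln\det(I-P)=-n\delta-\frac{\delta^2}2\sum_{j,k}\sigma_j\sigma_k\,|e(a_j)^*e(a_k)|^2+O(\delta^3).$$

The same formula for one arc reads $\ln Z_p(1-\delta)=-p\delta-\frac12p^2\delta^2+O(\delta^3)$. Comparing the coefficients of $\delta^2$, we find

$$\frac{n^2}d=\sum_{j,k}\sigma_j\sigma_k\,|e(a_j)^*e(a_k)|^2\ \ge\ n^2\sum_j\sigma_j^2\ \ge\ \frac{n^2}{d'}.$$

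This forces $d'=d$ and $\sigma_j=\frac1d$ for all $j$.

The complex conjugate of $\mathcal T$ also achieves equality. Its function is $1/\overline{F(\bar z)}$, with poles $\bar b_j$. Writing (1.3) for both sets gives

$$F=\cos\pi\epsilon+\frac{i\sin\pi\epsilon}d\sum_j\frac{a_j+z}{a_j-z},\qquad \frac1F=\cos\pi\epsilon-\frac{i\sin\pi\epsilon}d\sum_j\frac{b_j+z}{b_j-z}.$$

The product formula for $F$ then yields

$$\frac{zF'}F=\frac12\sum_j\left(\frac{a_j+z}{a_j-z}-\frac{b_j+z}{b_j-z}\right)=\frac{d\,(F-\lambda)(F-\bar\lambda)}{(\lambda-\bar\lambda)\,F}.$$

So $B=\frac{F-\lambda}{F-\bar\lambda}$ satisfies $zB'/B=d$, and $B(z)=c_0z^d$. Since $F$ is real on $\mathbb T$, we have $|c_0|=1$. By the first point of Lemma 1.1, $\mathcal T$ is the preimage under $B$ of the arc $\{e^{i\theta}:0\le\theta\le2\pi\epsilon\}$. It is thus a rotation of $\mathcal T_d(\epsilon)$. $\square$

**Remark 2.1.** Theorem 2.2 does not come from a majorization of eigenvalues. Take $d=2$, $n=4$, $\epsilon=\frac12$, and let $\mathcal T$ have angles $[-\frac\pi2,\frac\pi6]\cup[\frac\pi2,\frac{5\pi}6]$. The Fourier coefficients of $\mathbf 1_{\mathcal T}$ of orders $1,2,3$ have moduli $\frac1{2\pi},\frac3{4\pi},\frac1{3\pi}$. Hence

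$$\operatorname{tr}T_4(\mathcal T)^2=1+\frac{143}{36\pi^2}<1+\frac{4}{\pi^2}=\operatorname{tr}T_4(\mathcal T_2(\tfrac12))^2.$$

Expanding to second order in $\gamma$, we see that the analogue of Theorem 2.2 for the symbols $1-\gamma\mathbf 1_{\mathbb T\setminus\mathcal T}$ is false for small $\gamma>0$.

## 3. Symmetry breaking when $d$ does not divide $n$

### 3.1 Variations with respect to the endpoints

Let $\mathcal T$ consist of exactly $d$ arcs. Let $K(x,y)=e(x)^*T_n(\mathcal T)^{-1}e(y)$ be the reproducing kernel of the polynomials of degree less than $n$ in $L^2(\mathcal T,\ell)$. We give the endpoints the signs $\chi(b_j)=1$ and $\chi(a_j)=-1$.

For a real function $u$ on the endpoints, let $\mathcal T^t$ be obtained by moving each endpoint $x$ to $xe^{2i\pi tu(x)}$. The length is preserved if and only if $\sum_x\chi(x)u(x)=0$. The following formulas are standard in the theory of gap probabilities [9, 13].

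**Lemma 3.1.** *At $t=0$, the first derivative of $\ln Z_n(\mathcal T^t)$ is $\sum_x\chi(x)u(x)K(x,x)$. The second derivative is*

$$Q(u)=\frac12\sum_{x,y}\chi(x)\chi(y)\,|K(x,y)|^2\,|u(x)-u(y)|^2.\tag{3.1}$$

**proof:** Let $\partial_x$ be $2\pi$ times the derivative with respect to the angle of the endpoint $x$. Then $\partial_xT_n=\chi(x)e(x)e(x)^*$. It follows that

$$\partial_x\ln Z_n=\chi(x)K(x,x),\qquad \partial_x\partial_y\ln Z_n=-\chi(x)\chi(y)|K(x,y)|^2\quad(x\neq y).$$

By rotation invariance, each row of the Hessian has sum zero. This determines the diagonal entries and gives (3.1). $\square$

### 3.2 The one arc kernel at the endpoints

Let $\lambda=e^{i\pi\epsilon}$, and write $\lambda^a=e^{i\pi\epsilon a}$ for real $a$. The orthonormal polynomials $\varphi_j$ of $L^2(\mathcal T_1(\epsilon),\ell)$ have real coefficients. For $q\ge1$ we set

$$K_q(x,y)=\sum_{j<q}\varphi_j(x)\overline{\varphi_j(y)},\qquad k_q=K_q(\lambda,\lambda)=K_q(\bar\lambda,\bar\lambda),\qquad \rho_q=\lambda^{1-q}K_q(\lambda,\bar\lambda).$$

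**Lemma 3.2.** *The numbers $\rho_q$ are real and nonzero, and $k_{q+1}-k_q=|\lambda\rho_{q+1}-\rho_q|$.*

**proof:** The functions $e^{-i(q-1)\theta/2}P(e^{i\theta})$, with $\deg P<q$, form a space that is stable under complex conjugation. Its reproducing kernel on $[-\pi\epsilon,\pi\epsilon]$ is therefore real, and its value at $(\pi\epsilon,-\pi\epsilon)$ is $\rho_q$.

Next, $K_{q+1}(\lambda,\bar\lambda)-K_q(\lambda,\bar\lambda)=\varphi_q(\lambda)^2$. Taking moduli gives the stated identity.

Finally, suppose that the nonzero polynomial $g=K_q(\cdot,\bar\lambda)$ vanishes at $\lambda$. Then $\frac{z-\bar\lambda}{z-\lambda}g(z)$ is a polynomial of degree less than $q$ that vanishes at $\bar\lambda$. It is therefore orthogonal to $g$:

$$\int_{\mathcal T_1(\epsilon)}\frac{z-\bar\lambda}{z-\lambda}\,|g(z)|^2\,d\ell(z)=0.$$

This is impossible, because $\frac{z-\bar\lambda}{z-\lambda}$ is a negative multiple of $\bar\lambda$ inside the arc. $\square$

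### 3.3 Unstable modes

**Theorem 3.1 (The symmetric arcs are a saddle point).** *Let $n=pd+m$ with $p\ge1$ and $0<m<d$, and let $0<\epsilon<1$. Among unions of $d$ arcs of total length $2\pi\epsilon$, the set $\mathcal T_d(\epsilon)$ is a critical point of $\ln Z_n$ with indefinite Hessian. This Hessian has at least $\min(2m,\,2d-2m,\,d-1)$ positive eigenvalues.*

**proof:** Let $\omega=e^{2i\pi/d}$. The endpoints of $\mathcal T_d(\epsilon)$ are $a_j=\omega^j\lambda^{-1/d}$ and $b_j=\omega^j\lambda^{1/d}$. Put $p_r=p+1$ for $0\le r<m$, and $p_r=p$ for $m\le r<d$.

The polynomials $z^r\varphi_j(z^d)$, with $0\le r<d$ and $j<p_r$, form an orthonormal basis of the polynomials of degree less than $n$ on $\mathcal T_d(\epsilon)$. Hence

$$K(a_j,a_k)=K(b_j,b_k)=\sum_{r=0}^{d-1}f_r\,\omega^{r(j-k)},\qquad K(b_j,a_k)=\sum_{r=0}^{d-1}g_r\,\omega^{r(j-k)},$$

where

$$f_r=k_{p_r},\qquad g_r=\lambda^{\frac{2r}d+p_r-1}\rho_{p_r}.$$

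In particular, $K(x,x)$ takes the same value at all endpoints. By Lemma 3.1, $\mathcal T_d(\epsilon)$ is critical at fixed length.

Formula (3.1) extends $Q$ to a Hermitian form on complex displacements, with the same signature. Fix an integer $l$ with $1\le l\le\min(m,d-m)$ and a real number $\eta$, and take

$$u(a_j)=\omega^{lj},\qquad u(b_j)=\xi\,\omega^{lj},\qquad \xi=e^{i\eta}\lambda^{2l/d}.$$

This displacement satisfies $\sum_x\chi(x)u(x)=0$. Extending $f$ and $g$ with period $d$, Parseval's identity gives

$$Q(u)=d^2\sum_{r=0}^{d-1}\left(|f_{r-l}-f_r|^2-|\xi g_{r-l}-g_r|^2\right).$$

The terms depend only on the range containing $r$:

| Range of $r$ | $\lvert f_{r-l}-f_r\rvert$ | $\lvert \xi g_{r-l}-g_r\rvert$ |
|---|---|---|
| $0\le r<l$ | $k_{p+1}-k_p$ | $\lvert e^{i\eta}\lambda\rho_p-\rho_{p+1}\rvert$ |
| $l\le r<m$ | $0$ | $\lvert (e^{i\eta}-1)\rho_{p+1}\rvert$ |
| $m\le r<m+l$ | $k_{p+1}-k_p$ | $\lvert e^{i\eta}\lambda\rho_{p+1}-\rho_p\rvert$ |
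| $m+l\le r<d$ | $0$ | $\lvert (e^{i\eta}-1)\rho_p\rvert$ |

Using Lemma 3.2, we arrive at

$$\frac{Q(u)}{4d^2}=l\rho_p\rho_{p+1}\big[\cos(\pi\epsilon+\eta)-\cos\pi\epsilon\big]-\big[(m-l)\rho_{p+1}^2+(d-m-l)\rho_p^2\big]\sin^2\frac\eta2.$$

The right-hand side vanishes at $\eta=0$, where its derivative is $-l\rho_p\rho_{p+1}\sin\pi\epsilon\neq0$. So $Q$ takes both signs on the Fourier mode $l$. By complex conjugation, it does so on the mode $-l$ too.

Modes that are distinct modulo $d$ are $Q$-orthogonal, since $Q$ is invariant under $j\mapsto j+1$. The residues $\pm l$ number $\min(2m,2d-2m,d-1)$, which concludes the proof. $\square$

**Remark 3.1.** The effect resembles the Peierls instability of a one-dimensional lattice [12]. Viewing the eigenvalues as fermions, $p$ bands are full and the next one holds $m$ particles out of $d$. The periodic arrangement is then unstable under a modulation.

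### 3.4 Final result and size of the maximum

Let

$$Z^{\max}_{n,d}(\epsilon)=\sup_{\mathcal T\in\mathcal C_d(\epsilon)}Z_n(\mathcal T),\qquad \mathcal R_q=\frac{Z_q(\epsilon)^2}{Z_{q-1}(\epsilon)Z_{q+1}(\epsilon)}.$$

**Theorem 3.2.** *Let $n,d\ge1$ and $0<\epsilon<1$.*

1. *The set $\mathcal T_d(\epsilon)$ maximizes $Z_n$ on $\mathcal C_d(\epsilon)$ if and only if $n\le d$ or $d$ divides $n$.*
2. *If $n=pd+m$ with $p\ge1$ and $0<m<d$, then*
$$1<\frac{Z^{\max}_{n,d}(\epsilon)}{Z_n(\mathcal T_d(\epsilon))}\le\min\left(\mathcal R_p^{\,m},\ \mathcal R_{p+1}^{\,d-m}\right).$$
*For fixed $d$, $m$ and $\epsilon$, the upper bound tends to $\left(\sin\frac{\pi\epsilon}2\right)^{-2\min(m,d-m)}$ as $p\to\infty$.*
3. *For fixed $d$ and $\epsilon$, as $n\to\infty$,*
$$\ln Z^{\max}_{n,d}(\epsilon)=\frac{n^2}d\ln\sin\frac{\pi\epsilon}2-\frac d4\ln n+O(1).$$

**proof:** The diagonal entries of $T_n(\mathcal T)$ equal $\epsilon$, so Hadamard's inequality gives $Z_n(\mathcal T)\le\epsilon^n$. For $n\le d$, this value is attained at $\mathcal T_d(\epsilon)$, by (2.1). Together with Theorems 2.2 and 3.1, this proves the first point and the strict lower bound in the second.

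For the upper bound, let $A\in\mathcal A_{n,d}$ be attached to $\mathcal T$ by Lemma 1.1. Let $A_q\in\mathcal A_{q,1}$ be attached to $\mathcal T_1(\epsilon)$, with $A_0$ the empty matrix. All these matrices have the eigenvalue $e^{i\pi\epsilon}$. Counting sizes and ranks,

$$A\oplus A_{p-1}^{\oplus m}\in\mathcal A_{p(d+m),\,d+m},\qquad A\oplus A_{p+2}^{\oplus(d-m)}\in\mathcal A_{(p+1)(2d-m),\,2d-m}.$$

Inequality (2.7) applies to both and gives

$$Z_n(\mathcal T)\,Z_{p-1}(\epsilon)^m\le Z_p(\epsilon)^{d+m},\qquad Z_n(\mathcal T)\,Z_{p+2}(\epsilon)^{d-m}\le Z_{p+1}(\epsilon)^{2d-m}.$$

Dividing by (2.1) yields the upper bound. By (2.2), $\mathcal R_q\to\left(\sin\frac{\pi\epsilon}2\right)^{-2}$. The third point follows from the first two, combined with (2.1) and (2.2). $\square$

### 3.5 Numerical illustration

Take $d=2$ and $\epsilon=\frac12$, with arcs centered at $1$ and $-1$. Evaluating the determinants directly shows the preferred configuration alternating with the parity of $n$:

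| Lengths of the arcs | $Z_2$ | $Z_3$ | $Z_4$ |
|---|---|---|---|
| $\frac\pi2$ and $\frac\pi2$ | **0.2500** | 0.0743 | **0.0221** |
| $\frac{3\pi}4$ and $\frac\pi4$ | 0.2203 | **0.0834** | 0.0176 |

## 4. Conclusion and outlooks

We have decided, for all $n$, $d$ and $\epsilon\in(0,1)$, whether the symmetric arcs of [10] are the most probable ones. Along the multiples of $d$, the identity $\ln Z^{\max}_{n,d}(\epsilon)=d\,\ln Z_{n/d}(\epsilon)$ also shows that the topological recursion of [10] computes the maximum to all orders. Three questions remain:

- Describe the maximizers when $n>d$ is not a multiple of $d$, and find whether the ratio in Theorem 3.2 converges along each residue class.
- Determine for which $\gamma\in(0,1)$ Theorem 2.2 survives for the symbols $1-\gamma\mathbf 1_{\mathbb T\setminus\mathcal T}$. By Remark 2.1, some restriction is needed.
- Study the same problem for circular $\beta$-ensembles, where the matrix logarithm is no longer available.
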